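# 重み付き中間ベルトの複雑度

Claude

*Autonomous unpublished manuscript*

重み付きの $n$ 本の直線の配置で、中間ベルトが $n^2/2^{O(\sqrt{\log n})}$ 回折れ曲がるものを構成する。重みの値が $k$ 種類（$k$ は定数）の場合には、下界 $\Omega(n^{2-2^{1-k}-\varepsilon})$ と上界 $O(n^{2-2/3^k})$ を示す。さらに、二等分線に関する予想を仮定すれば、下界の指数が最良であることを示す。

# The Complexity of Weighted Median-Belts

The candidate solutions for weighted orthogonal $L_1$ line fitting lie on the weighted median-belt of an arrangement of lines. This paper shows that the belt of $n$ lines can have $n^2/2^{O(\sqrt{\log n})}$ nondegenerate vertices, that is, points at which its boundary turns. Up to the constant in the exponent, this is as many as in the longest known monotone chains. For any fixed number $k$ of distinct weights, an $\Omega(n^{2-2^{1-k}-\varepsilon})$ lower bound and an $O(n^{2-2/3^k})$ upper bound are proved. Assuming the halving-line conjecture, a proof of which has been announced, the exponent $2-2^{1-k}$ is shown to be exact for every $k$.

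## 1. Introduction

The weighted median is the basic tool of $L_1$ approximation and of minisum location. Among the lines of a given slope, one minimizing the weighted sum of distances to $n$ points is found by computing a weighted median. As the slope varies, these best lines trace out a region of the dual plane, called the *weighted median-belt*. Yamamoto, Kato, Imai and Imai [15], building on Morris and Norback [11], solve the weighted orthogonal $L_1$ problem by following this belt with an $O(n^2)$-time topological sweep [7].

The size of the belt can be measured in two ways. Its boundary may contain $\Omega(n^2)$ vertices of the arrangement, because it can run straight along a heavy line while crossing many light ones. Its shape, however, is described by its *nondegenerate* vertices alone, those at which it changes from one line to another. The number of these is left undetermined in [15]. This paper treats the following two problems.

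**Problem 1.1. The Weighted Median-Belt Problem.** *Find the maximum number, $B(n)$, of nondegenerate vertices of the weighted median-belt of at most $n$ lines with positive weights.*

**Problem 1.2. The Problem with $k$ Weights.** *Find the corresponding maximum, $B_k(n)$, when the weights take at most $k$ distinct values.*

The case $k=1$ is the halving-line problem. Erdős, Lovász, Simmons and Straus [8] conjectured a bound of $n^{1+o(1)}$. Tóth [14] gives a lower bound of $ne^{\Omega(\sqrt{\log n})}$. Dey [4] gives an upper bound of $O(n^{4/3})$, whose exponent is slightly lowered in [12]. A proof of the conjecture has been announced by Gu, as reported in [1]. That proof has not been checked here, so the conjecture is stated as a hypothesis wherever it is used.

For general weights, [15] observes that the boundaries of a belt are monotone chains. Chains with $\Omega(n^{3/2})$, $\Omega(n^{5/3})$ and $\Omega(n^{7/4})$ turns were found by Sharir (see [15]), Matoušek [10], and Radoičić and Tóth [13], respectively. Balogh, Regev, Smyth, Steiger and Szegedy [3] reach $n^2/2^{O(\sqrt{\log n})}$. These results do not bound $B(n)$ from below. A chain may choose its course at every vertex, whereas a belt is determined by $n$ weights; indeed, [15] reports that Sharir's example admits no suitable weights. No published lower bound for $B(n)$ appears to exceed those for the unweighted case.

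This paper proves that

$$B(n)\ \ge\ n^2/2^{O(\sqrt{\log n})}$$

(**Theorem 3.1**), so that $B(n)=n^{2-o(1)}$. In the primal plane, the construction gives $n$ weighted points in general position with this many lines that pass through two points and exactly bisect the weight of the others.

For every fixed $k$ and $\varepsilon>0$, it is also proved that

$$B_k(n)=\Omega\big(n^{2-2^{1-k}-\varepsilon}\big)\qquad\text{and}\qquad B_k(n)=O\big(n^{2-2/3^k}\big)$$

(**Theorems 3.2** and **3.3**). Under the halving-line conjecture, the upper bound improves to $O(n^{2-2^{1-k}+\varepsilon})$. The exponents for $1,2,3,4,\dots$ weights are then exactly $1,\frac32,\frac74,\frac{15}8,\dots$.

The lower bounds follow the general plan of the chain constructions, in particular [3]: many small translates of one figure are placed so that they share lines, and are joined by lines of new directions. What is added here is a way to place and weight the lines so that all the translates lie on a single level, together with a construction that spends only one new weight per round. The upper bound starts from Dey's crossing argument. Its closest analogue is Dumitrescu's subquadratic bound for monotone chains with a fixed number of slopes [5].

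## 2. Preliminaries

This section fixes the notation and collects the known facts used later. Logarithms are to base 2. Implied constants may depend on $k$, $\varepsilon$ and the dimension.

A data point $p_i=(x_i,y_i)$ of weight $w_i>0$ corresponds to the line $\ell_i: b=-x_ia+y_i$ of the same weight in the $(a,b)$-plane. A line $y=ax+b$ corresponds to the point $(a,b)$. The point $p_i$ is above, on, or below that line exactly when $\ell_i$ passes above, through, or below $(a,b)$.

An *arrangement* is a finite family of weighted nonvertical lines, with repetitions allowed. It is *simple* if no two lines are parallel or equal, no three are concurrent, and no two vertices have the same abscissa. The *depth* of a point is the total weight of the lines strictly below it.

Let $W$ be the total weight. The weighted median-belt consists of the points having weight at most $W/2$ strictly above and at most $W/2$ strictly below. For a *threshold* $0<T\le W$, the *level* $\lambda_T$ is the graph of the continuous piecewise linear function

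$$\lambda_T(a)=\min\Big\{\max_{i\in S}\ell_i(a)\ \Big|\ \sum_{i\in S}w_i\ge T\Big\}.$$

A *turn* of a level is a point where its slope changes, and an *edge* is a maximal straight part. The boundaries of the belt are $\lambda_{W/2}$ and $\lambda_T$ for $T$ slightly larger than $W/2$. The nondegenerate vertices are the turns of these two levels.

A sufficiently small perturbation of the lines does not decrease the number of turns of a level, since three noncollinear points of the level near each turn remain noncollinear. Hence, upper bounds need only be proved for simple arrangements.

Consider an even number of unweighted points, no three collinear. A segment joining two of them is *halving* if its line has equally many points on each side. Let $h(N)$ be the maximum number of halving segments of at most $N$ points. The *halving-line conjecture* states that $h(N)=O(N^{1+\varepsilon})$ for every $\varepsilon>0$. It is known unconditionally that the halving segments of $N$ points form $O(N^2)$ crossing pairs [4], [2].

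In an arrangement of $N$ lines of weight 1, all vertices of one given depth can be made halving by adding at most $N$ lines far above or far below them. This gives the following form of these facts.

**Lemma 2.1.** *In a simple arrangement of $N$ lines of weight 1, at most $h(2N)$ vertices have any one given depth. The corresponding segments in the primal plane form $O(N^2)$ crossing pairs.*

Finally, by Euler's formula, a straight-line graph with $v$ vertices in general position and $e$ edges has at least $e-3v$ crossing pairs.

## 3. Nondegenerate Vertices of the Weighted Median-Belt

Two lemmas common to both constructions are given first. They are applied to integer grids in **Section 3.1**, which settles the exponent for arbitrary weights. They are then applied to grids of polynomials in **Section 3.2**, which treats $k$ weights. The upper bounds are proved in **Section 3.3**.

It is convenient to postpone the choice of the vertical direction. A *pattern* consists of:

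- a finite list of linear forms $\varphi_i$ on the plane, all positive on some common vector;
- for each form $\varphi_i$, finitely many lines $\{\varphi_i=c\}$ with positive integer weights, repetitions being allowed;
- a nonempty finite set of *marked points*.

The depth of a point $z$ in a pattern is the total weight of the lines $\{\varphi_i=c\}$ with $\varphi_i(z)>c$. Two conditions are required. Every marked point lies on exactly two lines, which are nonparallel and have weight 1. All marked points have the same depth.

The simplest example is the *staircase* of size $m$ in the $(u,v)$-plane. Its forms are $u$ and $v$, and its lines are $\{u=i\}$ and $\{v=i\}$ for $i=1,\dots,m$, all of weight 1. Its $m$ marked points $(i,m+1-i)$ all have depth $m-1$.

**Lemma 3.1.** *A pattern with $n$ lines and $M$ marked points yields a simple arrangement of at most $2n$ lines in which $M$ vertices have equal weight strictly above and strictly below, and are nondegenerate vertices of the belt. No new weight values are used, and the total weight at most doubles.*

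*Proof.* Choose coordinates so that a vector on which all the forms are positive points upward. The lines are then nonvertical, and the two notions of depth agree. Every marked point has the same weight $W^-$ below it, and hence the same weight $W^+$ above it.

Fix one marked point. For each line below it, add a horizontal line of the same weight above all marked points. For each line above it, add one of the same weight below all marked points. Every marked point now has weight $W^-+W^+$ on each side and lies on two lines of weight 1. Near such a point the belt is the region between these two lines, so both boundaries turn there. These properties survive a small perturbation to a simple arrangement. ∎

The next lemma replaces each point of a set $Z$ by a small copy of a pattern. For a form $\varphi_i$ and a point $z\in Z$, let the *rank* $\rho_i(z)$ be the number of elements of the set $\varphi_i(Z)$ that are smaller than $\varphi_i(z)$. Let $U_i$ be the total weight of the lines of form $\varphi_i$, and put

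$$\omega(z)=\sum_i U_i\,\rho_i(z).$$

**Lemma 3.2.** *Let a pattern with forms $\varphi_i$ and $M$ marked points be given. Let $Z=\{z_1,\dots,z_t\}$, and let $f,g$ be linear forms such that*

$$f(z_1)<\dots<f(z_t),\qquad g(z_1)>\dots>g(z_t).$$

*Suppose that $f$, $g$ and all the $\varphi_i$ are positive on a common vector. Then there is a pattern with $tM$ marked points whose lines are:*

1. *$|\varphi_i(Z)|$ translates of each old line of form $\varphi_i$, with unchanged weight;*
2. *for each $r<t$ with $\omega(z_{r+1})\ne\omega(z_r)$, one line of form $f$ or $g$ and weight $|\omega(z_{r+1})-\omega(z_r)|$, called a connector.*

*Proof.* Let $\eta>0$ be small. Replace each line $\{\varphi_i=c\}$ by the lines $\{\varphi_i=y+\eta c\}$, $y\in\varphi_i(Z)$. Mark the points $z+\eta p$, where $z\in Z$ and $p$ is an old marked point. The quantity

$$\varphi_i(z+\eta p)-(y+\eta c)=(\varphi_i(z)-y)+\eta(\varphi_i(p)-c)$$

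has the sign of $\varphi_i(z)-y$ when that is nonzero, and the sign of $\varphi_i(p)-c$ otherwise. Hence $z+\eta p$ lies on exactly two of the new lines, translates of those through $p$. Its depth is $\omega(z)$ plus the old common depth.

It remains to cancel $\omega$. The line of form $f$ through the midpoint of $z_r$ and $z_{r+1}$ adds to the depth of the copies at $z_{r+1},\dots,z_t$ only. The line of form $g$ through this midpoint adds to the depth of the copies at $z_1,\dots,z_r$ only. For small $\eta$, neither contains a marked point. Add the first line if $\omega(z_{r+1})<\omega(z_r)$, and the second if $\omega(z_{r+1})>\omega(z_r)$, with the stated weight. This cancels the difference in depth between copies $r$ and $r+1$, and leaves the difference between any other two consecutive copies unchanged. ∎

### 3.1. Arbitrary Weights

**Lemma 3.2** is economical when $Z$ is large and its projections are small. Here $Z$ is the grid $G_s=\{0,\dots,s-1\}^2$, with $s\ge2$. Put $\xi=(\sqrt5-1)/2$.

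**Lemma 3.3.** *There are linear forms $f_s,g_s$, positive on $(1,\xi)$, which order $G_s$ strictly and in opposite ways, and each of which takes at most $8ss'$ values on $G_{s'}$ for every $s'$.*

*Proof.* Let $F_i$ be the first Fibonacci number with $F_i\ge s$, so that $F_{i+1}<4s$. The reduced fractions $F_{i-1}/F_i$ and $F_i/F_{i+1}$ lie on opposite sides of $\xi$. Write them as $p/q<\xi<p'/q'$. Since $p'q-pq'=1$, any fraction strictly between them has denominator at least $q+q'$. Thus the closed interval $[p/q,p'/q']$ contains no fraction with denominator less than $s$.

Put $f_s=qv-pu$ and $g_s=p'u-q'v$. Both are positive on $(1,\xi)$. Let $(u,v)$ be the difference of two distinct points of $G_s$. If $u=0$, then $f_sg_s=-qq'v^2<0$. Otherwise $0<|u|<s$, and

$$f_sg_s=qq'u^2\Big(\frac vu-\frac pq\Big)\Big(\frac{p'}{q'}-\frac vu\Big)<0.$$

Hence the two orders are strict and opposite. Each form has integer coefficients whose absolute values sum to at most $8s$, which gives the last claim. ∎

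Let $R\ge1$ and $m\ge2$ be integers. For $j=1,\dots,R$, define

$$\alpha_j=\frac{R+1}{(R-j+1)(R-j+2)},\qquad s_j=\lceil m^{\alpha_j}\rceil\le 2m^{\alpha_j}.$$

Telescoping gives

$$\sum_{l>j}\alpha_l=\frac{(R+1)(R-j)}{R-j+1}\qquad(0\le j\le R).\tag{1}$$

In particular, the $\alpha_j$ sum to $R$.

Start with the staircase of size $m$. In round $j=1,\dots,R$, apply **Lemma 3.2** with $G_{s_j}$, $f_{s_j}$ and $g_{s_j}$. This is permitted because all forms are positive on $(1,\xi)$. The final number of marked points is

$$m\prod_j s_j^2\ \ge\ m^{2R+1}.$$

The lines of the staircase give rise to $2m\prod_js_j\le2^{R+1}m^{R+1}$ lines. Round $j$ introduces fewer than $s_j^2$ connectors, and each later round $l$ multiplies their number by at most $8s_js_l$. By (1), they give rise to at most

$$s_j^2\prod_{l>j}8s_js_l\ \le\ 4\cdot32^{R-j}\,m^{(R-j+2)\alpha_j+\sum_{l>j}\alpha_l}\ =\ 4\cdot32^{R-j}\,m^{R+1}$$

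lines. The pattern therefore has at most $32^Rm^{R+1}$ lines. The arrangement given by **Lemma 3.1** has at most $(32m)^{R+1}$.

The weights remain polynomial. Since the $s_j$ are nondecreasing, taking translates in round $j$ multiplies the total weight by at most $8s_j^2$. Each connector weighs no more than all the translates together, so the whole round multiplies the total weight by at most $8s_j^4$. The final total is at most $4m\cdot128^Rm^{4R}\le(32m)^{4(R+1)}$.

Given a large $n$, take $R+1=\lceil\sqrt{\log n}\,\rceil$ and $m=\lfloor n^{1/(R+1)}/32\rfloor\ge n^{1/(R+1)}/64$. Then $(32m)^{R+1}\le n$, and

$$m^{2R+1}\ \ge\ n^{2-1/(R+1)}\,64^{-(2R+1)}\ \ge\ n^2\,2^{-13\sqrt{\log n}-6}.$$

This proves the first main result.

**Theorem 3.1.** *For all sufficiently large $n$,*

$$B(n)\ \ge\ n^2/2^{14\sqrt{\log n}}.$$

*The bound is attained by a simple arrangement with positive integer weights of total at most $n^4$, in which each counted vertex has exactly the same weight above and below it.*

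The result extends to higher dimensions in the manner of Seidel's lifting for unweighted halving lines (see [6]).

**Corollary 3.1.** *For fixed $d\ge2$, there are at most $n$ positively weighted points in general position in $\mathbf R^d$ with $n^d/2^{O(\sqrt{\log n})}$ hyperplanes that pass through $d$ of the points and bisect the weight of the others.*

*Proof.* Take the above pattern with at most $n'=\lfloor n/4d\rfloor$ lines, and extend its lines to hyperplanes along new coordinates $x_3,\dots,x_d$. For each new coordinate and each $r=1,\dots,n'$, add the hyperplanes

$$\{x_i+\eta u=r\},\qquad\{-x_i+\eta u=-r-\tfrac12\},$$

of weight 1, where $\eta>0$ is small. All forms are positive on $(1,\xi,0,\dots,0)$.

Lift each marked point in $(n')^{d-2}$ ways, by placing it on one hyperplane of the first kind for each $i$. The two families for coordinate $i$ contribute $(r-1)+(n'-r+1)=n'$ to its depth, independently of $r$. Thus all lifted points have equal depth, and each lies on exactly $d$ hyperplanes with independent normals. Balance and perturb as in **Lemma 3.1**, and dualize. ∎

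### 3.2. A Fixed Number of Weights

The connectors of **Section 3.1** have many different weights, and two changes are needed to make them equal. First, all forms are given the same total weight $U$, so that $\omega$ is always a multiple of $U$. Second, $Z$ is chosen so that the ranks vary slowly along it, so that splitting the connectors into lines of weight $U$ is cheap. The coordinates of $Z$ are values of polynomials with bounded coefficients, a device familiar from sums of dilates [9].

Fix $k$ and a large integer $\Delta$; constants in this construction may also depend on $\Delta$. For an integer $L\ge2$, put

$$m=L^\Delta,\qquad L_j=L^{2^{j-1}},\qquad H=3^k,\qquad D=2^k.$$

Choose $0<\tau_k<1/(HL_k+1)$, and set $\tau_j=\tau_{j+1}^2$ for $j<k$. The following *sign rule* then holds: at each $\tau_j$, a nonzero integer polynomial with coefficients at most $HL_k$ in absolute value has the sign of its lowest nonzero coefficient.

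Patterns $P_1,\dots,P_k$ are constructed with these properties.

**(a)** $P_j$ has $2j$ forms, and the lines of each form have the same total weight $V_j$. Every line has one of the weights $1,V_1,\dots,V_{j-1}$.

**(b)** The last two forms, denoted $u,v$, are independent. Every form is a positive multiple of $A(\tau_j)u+C(\tau_j)v$, where $A,C$ are polynomials of degree less than $2^{j-1}$ with nonnegative integer coefficients and $1\le A(1)+C(1)\le3^{j-1}$.

The pattern $P_1$ is the staircase of size $m$, with $V_1=m$. Suppose that $P_j$ has been constructed, where $j<k$. Use $u,v$ as coordinates, and write $\sigma=\tau_{j+1}$ and $\tau=\tau_j=\sigma^2$. Define

$$Z=\Big\{\Big(\sum_{i=0}^{\Delta-1}x_i\tau^i,\ \sum_{i=0}^{\Delta-1}y_i\tau^i\Big)\ \Big|\ x_i,y_i\in\{0,\dots,L_j-1\}\Big\},$$

$$f=u-\sigma v,\qquad g=2\sigma v-u.$$

By the sign rule, $|Z|=s^2$, where $s=L_j^\Delta=m^{2^{j-1}}$. Put $K=2H^{\Delta+D}L_j^{D+1}$.

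**Lemma 3.4.** *The forms $f$ and $g$ order $Z$ strictly and in opposite ways. Let $z_1,z_2,\dots$ be the order given by $f$. Every form $\varphi$ of $P_j$, with rank function $\rho$, satisfies*

$$|\varphi(Z)|\le Ks,\qquad \sum_r|\rho(z_{r+1})-\rho(z_r)|\le Ks^2.$$

*Proof.* On $Z$,

$$f=x_0-y_0\sigma+x_1\sigma^2-y_1\sigma^3+\cdots,\qquad -g=x_0-2y_0\sigma+x_1\sigma^2-2y_1\sigma^3+\cdots.$$

By the sign rule, both $f$ and $-g$ give the lexicographic order of $(x_0,-y_0,x_1,-y_1,\dots)$.

Normalize $\varphi$ as in (b). Each of its values on $Z$ is a polynomial in $\tau$ of degree less than $\Delta+D$, with integer coefficients in $[0,HL_j)$. There are $(HL_j)^{\Delta+D}\le Ks$ such polynomials. By the sign rule, their values are ordered lexicographically by their coefficients.

Say that the step from $z_r$ to $z_{r+1}$ has *type $i$* if $(x_i,y_i)$ is the first pair of digits to change. Points sharing the pairs $0,\dots,i$ are consecutive, so at most $L_j^{2i+2}$ steps have type $i$. In such a step, the two values of $\varphi$ have the same coefficients of $\tau^0,\dots,\tau^{i-1}$, and so does every value between them. The rank therefore changes by at most $(HL_j)^{\Delta+D-i}$. The total change is at most

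$$\sum_{i=0}^{\Delta-1}L_j^{2i+2}(HL_j)^{\Delta+D-i}\ \le\ 2H^{\Delta+D}L_j^{2\Delta+D+1}\ =\ Ks^2.\qquad∎$$

The identities $u=2f+g$ and $\sigma v=f+g$ give

$$\sigma\big(A(\tau)u+C(\tau)v\big)=\big(2\sigma A(\sigma^2)+C(\sigma^2)\big)f+\big(\sigma A(\sigma^2)+C(\sigma^2)\big)g.$$

The new coefficients are polynomials in $\sigma$ of degree less than $2^j$, and the sum of their coefficients has at most tripled. Thus (b) holds for $j+1$, with $f,g$ as the last two forms. In particular, all forms are positive on the vector at which $f=g=1$, so **Lemma 3.2** applies.

By (a), each connector has a weight divisible by $V_j$. By **Lemma 3.4**, their total weight is at most $2jKs^2V_j$. Split them into coincident lines of weight $V_j$. The total weight of each of the $2j+2$ forms is now a multiple of $V_j$ not exceeding

$$V_{j+1}=2jKs^2V_j.$$

Raise each total to $V_{j+1}$ by adding lines $\{\varphi=c\}$ of weight $V_j$, with $c$ so large that no marked point is affected. The result is $P_{j+1}$, and it satisfies (a).

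Let $n_j$ and $M_j$ be the numbers of lines and marked points of $P_j$. Then

$$n_{j+1}\le Ks\,n_j+(2j+2)\,2jKs^2,\qquad M_{j+1}=s^2M_j.$$

Put $\theta=4^k/\Delta$, so that $K=O(m^\theta)$ in every round as $L$ grows. Induction gives

$$M_j=m^{2^j-1},\qquad n_j=O\big(m^{2^{j-1}+j\theta}\big),\qquad V_j=O\big(m^{2^j-1+j\theta}\big).$$

Given a large $n$, choose $L$ so that $2n_k\le n$ and $m^{2^{k-1}+k\theta}=\Theta(n)$. Then

$$M_k=\Omega\big(n^{(2^k-1)/(2^{k-1}+k\theta)}\big),$$

and the exponent tends to $2-2^{1-k}$ as $\Delta$ grows. For $k\ge2$, no weight exceeds $V_{k-1}=O(n/m)$, which is at most $n$ for large $n$. **Lemma 3.1** now gives the second main result.

**Theorem 3.2.** *For every fixed $k\ge1$ and $\varepsilon>0$,*

$$B_k(n)=\Omega\big(n^{2-2^{1-k}-\varepsilon}\big).$$

*The weights may be taken from $\{1,\dots,n\}$.*

The same patterns show how the complexity grows with the size of the weights.

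**Corollary 3.2.** *For fixed $\varepsilon>0$, all large $n$ and every integer $1\le w\le n$, some arrangement of at most $n$ lines with weights in $\{1,\dots,w\}$ has a belt with $\Omega(nw^{1-\varepsilon})$ nondegenerate vertices.*

*Proof.* For bounded $w$, use a staircase. Otherwise put $n_0=\lfloor w/4\rfloor$. For a large fixed $k$, the construction gives a pattern with at most $n_0$ lines, weights at most $n_0$, and $\Omega(w^{2-\varepsilon})$ marked points.

Let $f,g$ be its last two forms, and let $z$ satisfy $f(z)=1$ and $g(z)=-1$. Apply **Lemma 3.2** with $Z=\{z,2z,\dots,tz\}$, where $t=\lfloor n/w\rfloor$. Every rank changes by at most 1 in each step. Hence each connector weighs at most $n_0^2$, and can be split into at most $n_0$ lines of integer weight at most $n_0$. After **Lemma 3.1**, there are at most $4tn_0\le n$ lines and $\Omega(tw^{2-\varepsilon})$ nondegenerate vertices. ∎

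### 3.3. Upper Bounds

The upper bounds are obtained by removing the heaviest lines and applying induction. First, the weight that these lines carry across one level is bounded. Second, the bound is extended to pieces of several levels. Finally, pieces of levels with $k$ weights are reduced to a larger number of pieces with $k-1$ weights.

Throughout, arrangements are simple and have at most $n$ lines, all of weight at most 1. Lines of weight 1 are *heavy*, and the others are *light*.

At an abscissa $a$ with no vertex, let $A_i(a)$ be the weight of the lines below $\ell_i$. The intervals $[A_i,A_i+w_i]$, called *slots*, tile the interval from 0 to the total weight. For any real threshold $T$, let the *share* $\mu_i(a)$ be the length of the part of slot $i$ below $T$.

At the vertex of $\ell_i$ and $\ell_j$, only $\mu_i$ and $\mu_j$ can change, and they change by opposite amounts. Denote the absolute value of this change by $x_{ij}$, so that $x_{ij}\le\min(w_i,w_j)$. The *flow* of $T$ over an interval of the $a$-axis is the sum of the $x_{ij}$ over those vertices in the interval that lie on at least one heavy line.

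**Lemma 3.5.** *If the total weight is at most $W$, where $W\ge1$, then the flow of any threshold over the whole axis is $O(W^{4/3})$. Under the halving-line conjecture, it is $O(n^\varepsilon W)$ for every $\varepsilon>0$.*

*Proof.* It may be assumed that $W\le n$. Let $Q=n^3$, and round the weights and $T$ up to multiples of $1/Q$. Each share changes by $O(n/Q)$, and heavy lines remain heavy. Hence the flow decreases by at most $O(1)$, while the total weight stays at most $2W$. It suffices to treat the rounded data. If $T$ is not strictly between 0 and the total weight, the flow is zero.

Replace each $\ell_i$ by a thin bundle of $Qw_i$ parallel lines of weight 1. This gives $N\le2QW$ lines. Away from the crossings of the bundles, exactly $Q\mu_i$ lines of bundle $i$ are among the $QT$ lowest. This number changes only at vertices of depth $QT-1$, by one at a time. Thus bundles $i$ and $j$ form at least $Qx_{ij}$ vertices of that depth. These vertices persist when the bundles are perturbed to a simple arrangement.

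By **Lemma 2.1**, the flow $F$ satisfies $QF\le h(2N)$. Under the conjecture this gives $F=O(n^{4\varepsilon}W)$, which proves the second claim.

For the first claim, let $X$ be the sum of $x_{ij}x_{i'j'}$ over all crossing pairs of primal segments $p_ip_j$ and $p_{i'}p_{j'}$. The bundles are dual to small clusters about the points $p_i$. Hence **Lemma 2.1** gives $Q^2X=O(N^2)$, that is, $X=O(W^2)$.

Put $\pi=W^{-1/3}$, and keep each $p_i$ independently with probability $\pi w_i$. If a segment $p_ip_j$ has a heavy endpoint and both endpoints are kept, keep it independently with probability $x_{ij}/(w_iw_j)$. This is at most 1, since one of the two weights is 1. The segment survives with probability $\pi^2x_{ij}$. Crossing segments have four distinct endpoints, so they survive independently. Taking expectations in the bound from Euler's formula gives

$$\pi^4X\ \ge\ \pi^2F-6\pi W.$$

Therefore $F\le\pi^2X+6W/\pi=O(W^{4/3})$. ∎

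The two cases are treated together from now on. Write the bound of **Lemma 3.5** as $O(\Lambda W^\gamma)$, and put $\beta=1-\gamma/2$. Thus

$$(\Lambda,\gamma,\beta)=\begin{cases}(1,\ \tfrac43,\ \tfrac13)&\text{unconditionally},\\[2pt] (n^\varepsilon,\ 1,\ \tfrac12)&\text{under the conjecture}.\end{cases}$$

A *system of $t$ pieces* consists of at most $t$ disjoint open intervals of the $a$-axis, each with its own threshold. Its flow is the sum of the flows of the thresholds over their intervals.

**Lemma 3.6.** *For $1\le t\le n^2$, the maximum flow $\Phi(t)$ of a system of $t$ pieces is $O\big(\Lambda n^2(t/n^2)^\beta\big)$.*

*Proof.* Put $m=n/\sqrt t\ge1$. Cover $[0,n]$ by the *bands* $J_r=[rm,(r+1)m]$, for integers $0\le r\le n/m$. Assign each piece to a band containing its threshold. Pieces with thresholds outside $[0,n]$ have no flow and are discarded.

Give the vertex of $\ell_i$ and $\ell_j$ the *mass* $w_iw_j$. Call it *near* $J_r$ if its depth lies in $[(r-4)m,(r+4)m]$. The total mass is at most $n^2$, and each vertex is near at most nine bands. For each band, cut the $a$-axis greedily, between vertices, into *windows*. Each window is to contain near vertices of total mass at most $2m^2$, and each but the last of total mass at least $m^2$. The number of windows over all bands is at most

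$$9n^2/m^2+n/m+1=O(t).$$

Fix a band $J_r$ and one of its windows. Call a line *active* if its slot meets $J_r$ somewhere in the window. At that abscissa, $A_i\in[(r-1)m,(r+1)m]$.

The active lines have total weight at most $9m$. Indeed, the lines with $A_i\in[(r-3)m,(r+3)m]$ at the start of the window weigh at most $7m$, since their slots do not overlap. For any other active line, $A_i$ must make jumps of total length at least $2m$ that end in this interval. A jump at the vertex of $\ell_i$ and $\ell_j$ has length $w_j\le1$, and the depth of the vertex is the smaller of the two values of $A_i$. These vertices are therefore near $J_r$, and their total mass is at least $2mw_i$. Each vertex lies on two lines, so these other active lines weigh at most $2\cdot2m^2/(2m)=2m$.

The slot of an inactive line stays on one side of $J_r$ throughout the window, because jumps have length at most $1\le m$. For $T\in J_r$, its share is therefore constant. Delete the inactive lines, and subtract from $T$ the weight of those whose slots are below $J_r$. This changes no share of an active line. By **Lemma 3.5**, the flow of $T$ over the window is $O(\Lambda m^\gamma)$.

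The pieces assigned to a band and the windows of that band are two families of disjoint intervals. The number of intersecting pairs is at most the sum of their sizes. Over all bands there are thus $O(t)$ such pairs, and the total flow is

$$O(\Lambda\,t\,m^\gamma)=O\big(\Lambda n^2(t/n^2)^\beta\big).\qquad∎$$

For a system of $t$ pieces, count the turns of each level inside its own interval. Let $N_k(t)$ be the maximum of this count over arrangements with at most $k$ distinct weights, and put $N_0(t)=0$.

**Lemma 3.7.** *For $k\ge1$ and $1\le t\le n^2$,*

$$N_k(t)\le3N_{k-1}(t')+3t',\qquad\text{where } t'=t+5\Phi(t).$$

*Proof.* Scale the weights and thresholds so that the largest weight is 1. Lower each threshold slightly, without changing its level, so that it is not a sum of weights. Between vertices, the level then follows the unique line with $0<\mu_i<w_i$. Let $y(a)$ be the sum of the shares of the heavy lines. It is an integer exactly when the level follows a light line, and it then counts the heavy lines below the level.

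Cut the pieces at two kinds of abscissae.

The first kind are those where $y$ arrives at an integer different from the last integer value it took in that piece. Each such arrival uses up variation at least 1, and the variation of $y$ is at most the flow. There are therefore at most $\Phi(t)$ such cuts.

The second kind are those where the level passes through the vertex of two heavy lines. If this vertex has depth $A$, then $A<T<A+2$. One of the thresholds $T'=T\pm\frac12$ lies in $[A+\frac12,A+\frac32]$, and its flow at this vertex is

$$\min(T'-A,\ A+2-T')\ge\tfrac12.$$

Considering the two systems with all thresholds shifted by $+\frac12$ and by $-\frac12$ shows that there are at most $4\Phi(t)$ such cuts.

At most $t'$ open intervals result. In one of them, the level has no turn between two heavy edges. If it has no light edge there, it has no turn at all. Otherwise $y$ takes a single integer value $y_0$, and all the light edges lie on the level $\lambda'$ of threshold $T-y_0$ in the arrangement of light lines. Let $\nu$ be the number of turns of $\lambda'$ in the interval.

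Every turn between two light edges is a turn of $\lambda'$. A heavy edge with both endpoints inside the interval has both endpoints on $\lambda'$. Since no light line coincides with a heavy one, $\lambda'$ must turn between them. There are thus at most $\nu$ such heavy edges, and each accounts for two turns. The heavy edges reaching the ends of the interval account for at most two more. The interval therefore contains at most $3\nu+2$ turns.

The levels $\lambda'$ form a system of $t'$ pieces with at most $k-1$ distinct weights, so the numbers $\nu$ sum to at most $N_{k-1}(t')$. Adding at most one turn for each cut completes the proof. ∎

The recurrence is solved by showing, by induction on $k$, that for all $t\ge1$

$$N_k(t)=O\Big(\Lambda^kn^2\,(t/n^2)^{\beta^k}\Big).\tag{2}$$

For $t\ge n^2$ this is immediate, since no vertex is counted twice. For $t\le n^2$, **Lemma 3.6** gives $t'/n^2=O\big(\Lambda(t/n^2)^\beta\big)$, and substituting this into **Lemma 3.7** gives (2). The belt has at most $2N_k(1)=O(\Lambda^kn^{2-2\beta^k})$ nondegenerate vertices. This proves the last main result.

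**Theorem 3.3.** *For every fixed $k\ge1$,*

$$B_k(n)=O\big(n^{2-2/3^k}\big).$$

*If the halving-line conjecture holds, then $B_k(n)=O(n^{2-2^{1-k}+\varepsilon})$ for every $\varepsilon>0$, and hence, by **Theorem 3.2**,*

$$B_k(n)=n^{2-2^{1-k}+o(1)}.$$

Under the same conjecture, **Corollary 3.2** is also nearly tight. An arrangement with weights in $\{1,\dots,w\}$ has the same levels as an arrangement of at most $nw$ lines of weight 1, some of them coincident. Its belt therefore has $O((nw)^{1+\varepsilon})$ nondegenerate vertices.

## 4. Conclusion

The maximum number of nondegenerate vertices of a weighted median-belt has been shown to be $n^{2-o(1)}$, and its dependence on the weights has been bounded from both sides.

On the theoretical side, the results connect two problems with very different answers. Belts with one weight are the ordinary median levels, while belts with arbitrary weights are essentially as long as the longest known monotone chains. Every fixed number of weights gives an exponent below 2, and these exponents tend to 2. Under the halving-line conjecture, each additional weight closes exactly half of the remaining gap.

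On the algorithmic side, any method that lists the turns of the belt needs $n^{2-o(1)}$ time in the worst case, even if it skips all other vertices. The $O(n^2)$ sweep of [15] is therefore nearly optimal as a way of constructing the belt. Reading $a$ as time, the weighted median of $n$ points moving along a line at constant velocities can change its identity $n^{2-o(1)}$ times. These bounds concern the belt, and do not apply to $L_1$ algorithms that avoid constructing it.

Two questions are left open. One is whether $B(n)$ is within a constant factor of the maximum length of a monotone chain. The other is to find the exponents for $k$ weights in three and more dimensions.
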